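# A short proof of the polynomiality of primal-dual affine scaling algorithms for smooth $P_*(\kappa)$ nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Jansen, Roos, Terlaky and Yoshise proved polynomial iteration bounds for a family of primal-dual affine scaling algorithms for nonlinear complementarity problems. They assume a $P_*(\kappa)$ Jacobian, a smoothness condition on the mapping, and a starting point in a wide neighborhood of the central path. We give a short, self-contained proof of their bounds under the same assumptions, for every degree of scaling $r\ge0$ and for all the step sizes they allow. It rests on one estimate, for the relative change of the complementarity products. The proof also removes the exponential growth in $r$ from their bound for $r>1$, and a factor $\sqrt n$ from the nonlinear term of their bound for $r=0$.

## 1 Introduction

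Affine scaling methods go back to Dikin [1]. Monteiro, Adler and Resende [10] proved a polynomial bound for the classical primal-dual version in linear and convex quadratic programming. Jansen, Roos and Terlaky [3] proposed a primal-dual Dikin-type direction, for which Ling [8] gave another convergence proof. Both directions belong to a family indexed by a degree of scaling $r\ge0$. This family was analyzed for monotone linear complementarity problems in [4]; for the linear $P_*(\kappa)$ case see Illés, Nagy and Terlaky [2].

Jansen, Roos, Terlaky and Yoshise [5] extended the family to nonlinear complementarity problems (NCPs). Their main result consists of Theorem 4.6 and Corollary 4.7 for $r>0$, and Theorem 4.10 for $r=0$. (We use the numbering of the report version of [5].) Later work includes the self-regular methods of Peng et al. [11] for NCPs and the affine scaling methods of Potra [12] for monotone linear problems. Recently Ma, Végh and Vladu [9] simplified and sharpened the analysis of path-following for linear $P_*(\kappa)$ problems. These papers treat other algorithms or only linear mappings, and we know of no proof of the result of [5] besides the original one.

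That proof expands the new complementarity products additively. Four lemmas supply ten estimates for the scaled directions and their nonlinear perturbations. Feasibility, centrality and the decrease of $x^Ts$ are then treated one after the other, which leads to seven bounds on the step size. The case $r=0$ needs a further recursion.

We write the step multiplicatively instead. With $w=xs$, a step of size $\theta$ gives
$$w_i(\theta)=w_i\,(1-\theta u_i+\xi_i),\qquad u=\frac{w^r}{\|w^r\|},\qquad \|\xi\|\le C\theta^2,$$
and nothing else about the mapping is used afterwards. Since the error is proportional to $w_i$, the whole right-hand side, error included, is the value of an increasing function that vanishes at zero. This one observation shows that the products stay positive, that the iterate stays in the neighborhood, and that the largest product contracts. Polynomiality for $r>0$ thus needs no estimate of the change in $x^Ts$. We include a short one only to recover the exact iteration count of [5]. For $r=0$ the vector $u$ is constant, and the result can be read off from the formula.

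Several ingredients are not new, although we prove all of them. Lemma 3.1 is the usual consequence of the $P_*(\kappa)$ property, due to Kojima et al. [7] and used in [5]. The monotonicity of $z-hz^{r+1}$, without the error term, is used in [4, 5], and the lower bound on $w^Tu$ in terms of $x^Ts$ is Lemma 4.2 of [4]. Relative displacements such as $x^{-1}\Delta x$ are as old as [1], and they also underlie the simple analysis in [9].

Section 2 states the problem, and Section 3 proves the formula above. Section 4 describes the algorithms and derives their complexity. Section 5 checks that our theorems contain those of [5].

## 2 Problem statement

For a $C^1$ mapping $f:\mathbb R^n\to\mathbb R^n$, the NCP asks for $(x,s)$ with
$$s=f(x),\qquad (x,s)\ge0,\qquad x^Ts=0 .$$
Its interior-feasible points form the set $\mathcal F^0=\{(x,s): s=f(x),\ (x,s)>0\}$.

**Definition 2.1** *For $\kappa\ge0$, a matrix $M$ belongs to $P_*(\kappa)$ if*
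$$y^TMy+4\kappa\sum_{i=1}^n\max\{y_i(My)_i,\,0\}\ge0\qquad\text{for all } y\in\mathbb R^n.$$

The following condition is in force in the whole paper.

**Condition 2.2** *For some $\kappa\ge0$ we have $\nabla f(x)\in P_*(\kappa)$ at every $x\ge0$.*

Products, quotients and powers of vectors are taken componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $y_{\min}$, $y_{\max}$ for the extreme components of $y$. An upper bound with denominator zero is read as $+\infty$. For $(x,s)\in\mathcal F^0$ put
$$w=xs,\qquad v=\sqrt w,\qquad \omega=\frac{v_{\min}}{v_{\max}} .$$
The wide neighborhood with parameter $\rho\in(0,1)$ is
$$\mathcal N(\rho)=\{(x,s)\in\mathcal F^0:\ \omega\ge\rho\}=\{(x,s)\in\mathcal F^0:\ w_i\ge\rho^2w_j\ \text{ for all } i,j\}.$$

## 3 The search mapping in relative terms

Let $(x,s)\in\mathcal F^0$ and $u\in\mathbb R^n$. Consider the direction given by
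$$\Delta s=\nabla f(x)\Delta x,\qquad x^{-1}\Delta x+s^{-1}\Delta s=-u. \tag{1}$$
As in [5, 6], we move along the curve
$$x(\theta)=x+\theta\Delta x,\qquad s(\theta)=f(x(\theta))=s+\theta\Delta s+g(\theta), \tag{2}$$
where the last equation defines the remainder $g(\theta)$. We write $w(\theta)=x(\theta)s(\theta)$ and use the relative displacements
$$a=x^{-1}\Delta x,\qquad b=s^{-1}\Delta s,\qquad c=s^{-1}g(\theta).$$

**Lemma 3.1** *System (1) has a unique solution, and*
$$\|va\|^2+\|vb\|^2\le(1+2\kappa)\|vu\|^2 .$$

**Proof:** Any solution has $a+b=-u$, so $\Delta x_i\Delta s_i=w_ia_ib_i\le w_iu_i^2/4$. Condition 2.2 then gives $\Delta x^T\Delta s\ge-\kappa\|vu\|^2$, and therefore
$$\|va\|^2+\|vb\|^2=\|vu\|^2-2\Delta x^T\Delta s\le(1+2\kappa)\|vu\|^2 .$$
For $u=0$ this forces $a=b=0$, so the square system (1) is nonsingular. ∎

From here on we also assume the smoothness condition of [5].

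**Condition 3.2** *There are $\rho\in(0,1)$, $\Theta>0$ and $\gamma\ge0$ such that, with $d=\sqrt{x/s}$,*
$$\|d\,g(\theta)\|\le\gamma\theta^2\|d\,\Delta s\|$$
*whenever $(x,s)\in\mathcal N(\rho)$, $\|u\|\le1$ and $0<\theta\le\Theta$.*

Since $d=v/s$, the inequality says that $\|vc\|\le\gamma\theta^2\|vb\|$. Define
$$\bar\Theta=\min\Big\{\Theta,\frac1{2\gamma}\Big\},\qquad C(\omega)=\frac{\gamma\sqrt{1+2\kappa}}{\omega}+\frac{3(1+2\kappa)}{4\omega^2},$$
and note that $C$ is decreasing in $\omega$. The next lemma is the only error estimate we need.

**Lemma 3.3** *If $(x,s)\in\mathcal N(\rho)$, $\|u\|\le1$ and $0<\theta\le\bar\Theta$, then*
$$w(\theta)=w\,(e-\theta u+\xi)\qquad\text{with}\qquad\|\xi\|\le\delta:=C(\omega)\,\theta^2. \tag{3}$$

**Proof:** By (2) we have $w(\theta)=w(e+\theta a)(e+\theta b+c)$, so $\xi=c+\theta a(\theta b+c)$. Put $A=\|va\|/v_{\min}$ and $B=\|vb\|/v_{\min}$. Then $\|a\|\le A$, $\|b\|\le B$ and $\|c\|\le\gamma\theta^2B\le\theta B/2$. Hence
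$$\|\xi\|\le\theta^2\Big(\gamma B+\frac32AB\Big)\le\theta^2\Big(\gamma B+\frac34(A^2+B^2)\Big).$$
Lemma 3.1 gives $A^2+B^2\le(1+2\kappa)/\omega^2$, and (3) follows. ∎

## 4 Primal-dual affine scaling algorithms

### 4.1 Description of the algorithm

The algorithm with degree of scaling $r\ge0$ uses the unit vector
$$u=\frac{w^r}{\|w^r\|}. \tag{4}$$
The second equation of (1) then becomes $s\Delta x+x\Delta s=-v^{2r+2}/\|v^{2r}\|$, as in [5]. The values $r=0$ and $r=1$ give the directions of [10] and [3].

> **Input:** $(x^0,s^0)\in\mathcal F^0$, a degree $r\ge0$, an accuracy $\epsilon>0$, a step size $\theta>0$.
>
> $(x,s):=(x^0,s^0)$;
> **while** $x^Ts>\epsilon$ **do**
> &emsp;solve (1) with $u$ given by (4);
> &emsp;$(x,s):=(x(\theta),s(\theta))$;
> **end**

Figure 1: The algorithm with degree of scaling $r$.

We assume $\epsilon<(x^0)^Ts^0$, since otherwise no step is taken, and we put
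$$L=\ln\frac{(x^0)^Ts^0}{\epsilon},\qquad h=\theta u_{\max}.$$
As $u$ is a positive unit vector, $\theta/\sqrt n\le h\le\theta$.

### 4.2 Results for one step

**Lemma 4.1** *Let $(x,s)\in\mathcal N(\rho)$, $0<\theta\le\bar\Theta$, $(r+2)h\le1$ and $\delta<\theta/\sqrt n$. Then $(x(\theta),s(\theta))\in\mathcal F^0$, and for every $i$*
$$\rho^2\,(1+\xi_i-h\rho^{2r})\ \le\ \frac{w_i(\theta)}{w_{\max}}\ \le\ 1+\xi_i-h. \tag{5}$$

**Proof:** Regard $\xi_i$ as a fixed number and let $\phi_i(z)=z(1+\xi_i-hz^r)$. By (3) and (4),
$$\frac{w_i(\theta)}{w_{\max}}=\phi_i\Big(\frac{w_i}{w_{\max}}\Big).$$
Since $|\xi_i|\le\delta<h$, we have $\phi_i'(z)>1-(r+2)h\ge0$ on $(0,1]$. Thus
$$0=\phi_i(0)<\phi_i(\rho^2)\le\phi_i(w_i/w_{\max})\le\phi_i(1),$$
which gives (5) and $w(\theta)>0$. The hypotheses also hold for every smaller positive step. So no component of the continuous curve (2) vanishes on $[0,\theta]$, and the curve stays in $\mathcal F^0$. ∎

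Lemma 4.1 suffices for polynomiality. The next lemma is used only to obtain the iteration count in the exact form given in [5]. Let
$$\beta=1\quad\text{if } r\le1,\qquad\beta=\rho^{2r-2}\quad\text{if } r>1.$$

**Lemma 4.2** *Let $r>0$. Under the hypotheses of Lemma 4.1,*
$$x(\theta)^Ts(\theta)\le\Big(1-\beta\Big(\frac{\theta}{\sqrt n}-\delta\Big)\Big)\,x^Ts .$$

**Proof:** Summing (3) gives $e^Tw(\theta)\le e^Tw-\theta\,w^Tu+\delta\|w\|$. It is therefore enough to show that
$$\sqrt n\;w^Tu\ge\max\{\|w\|,\ \beta\,e^Tw\}.$$
By homogeneity we may take $w_{\max}=1$.

If $r\le1$, define $m>0$ by $nm^{r+1}=e^Tw^{r+1}$. The power mean inequality gives $\|w^r\|\le\sqrt n\,m^r$ and $e^Tw\le nm$. Hence $\sqrt n\,w^Tu\ge nm\ge e^Tw\ge\|w\|$.

If $r>1$, then $w^{r+1}\ge w^{2r}$, so $w^Tu\ge\|w^r\|\ge\max\{1,\beta\|w\|\}$. Now use $\|w\|\le\sqrt n$ and $e^Tw\le\sqrt n\|w\|$. ∎

### 4.3 Polynomial complexity for $r>0$

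We require of the step size that
$$0<\theta\le\min\left\{\bar\Theta,\ \frac1{(r+2)\,u_{\max}},\ \frac{1-\rho^{2r}}{\sqrt{2n}\;C(\omega)}\right\}. \tag{6}$$
Like the conditions in [5], this one refers to the current point. It holds on all of $\mathcal N(\rho)$ if it holds with $u_{\max}$ replaced by $1$ and $\omega$ by $\rho$.

**Theorem 4.3** *Assume Conditions 2.2 and 3.2. Let $r>0$ and $(x^0,s^0)\in\mathcal N(\rho)$, and let $\theta$ satisfy (6) whenever a step is taken from a point of $\mathcal N(\rho)$. Then all iterates lie in $\mathcal N(\rho)$, and the algorithm stops with $x^Ts\le\epsilon$ after at most*
$$\left\lceil\frac{4\sqrt n}{\theta}\,\min\Big\{\frac L\beta,\ L+2\ln\frac1\rho\Big\}\right\rceil$$
*iterations.*

**Proof:** Consider a step from $(x,s)\in\mathcal N(\rho)$. By (6),
$$\sqrt2\,\delta\le(1-\rho^{2r})\frac{\theta}{\sqrt n}\le(1-\rho^{2r})\,h, \tag{7}$$
so Lemma 4.1 applies. For all $i,j$ we have $\xi_j-\xi_i\le\sqrt2\|\xi\|\le\sqrt2\,\delta$. Hence (5) and (7) give
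$$w_i(\theta)-\rho^2w_j(\theta)\ \ge\ \rho^2w_{\max}\big((1-\rho^{2r})h+\xi_i-\xi_j\big)\ \ge\ 0,$$
and the new point is in $\mathcal N(\rho)$.

From (7) we also get $h-\delta\ge\theta/\sqrt n-\delta\ge\theta/(4\sqrt n)$. By (5), each step therefore multiplies $w_{\max}$ by at most $1-\theta/(4\sqrt n)$. Since $x^Ts\le nw_{\max}\le x^Ts/\rho^2$ on $\mathcal N(\rho)$, this proves the bound with $L+2\ln(1/\rho)$. By Lemma 4.2, each step multiplies $x^Ts$ by at most $1-\beta\theta/(4\sqrt n)$, which proves the bound with $L/\beta$. ∎

**Corollary 4.4** *Assume Conditions 2.2 and 3.2 with $\rho=1/\sqrt2$, and let $r>0$ and $(x^0,s^0)\in\mathcal N(\rho)$. Then Theorem 4.3 applies to every step size*
$$0<\theta\le\theta^*:=\min\left\{\Theta,\ \frac1{r+2},\ \frac{1-2^{-r}}{4\gamma\sqrt{n(1+\kappa)}},\ \frac{1-2^{-r}}{18\sqrt n\,(1+\kappa)}\right\}.$$
*For $\theta=\theta^*$ and $L\ge1$ the number of iterations is*
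$$\mathcal O\left(\sqrt n\,\max\left\{\frac1\Theta,\ r,\ \frac{\sqrt{n(1+\kappa)}}{1-2^{-r}}\max\{\gamma,\sqrt{1+\kappa}\}\right\}L\right),$$
*with an absolute implied constant.*

**Proof:** We have $\gamma\theta\le1/4$ and $C(\rho)\le2\gamma\sqrt{1+\kappa}+3(1+\kappa)$. Thus
$$\sqrt{2n}\,C(\rho)\,\theta\le\sqrt2\,\Big(\frac12+\frac16\Big)(1-2^{-r})<1-\rho^{2r},$$
and (6) holds on $\mathcal N(\rho)$. By Theorem 4.3 there are at most $\lceil4\sqrt n\,(L+\ln2)/\theta\rceil$ iterations. ∎

### 4.4 Polynomial complexity for $r=0$

Now $u=e/\sqrt n$ and $h=\theta/\sqrt n$. By (3), all products shrink by the same factor $1-h$, up to an error $\delta$. So the progress is of first order in $\theta$, while the loss of centrality is of second order. Let $\omega_0$ be the value of $\omega$ at the starting point, and put $C_0=C(\omega_0/\sqrt2)$.

**Theorem 4.5** *Assume Conditions 2.2 and 3.2. Let $r=0$, $(x^0,s^0)\in\mathcal F^0$, $\omega_0\ge\sqrt2\,\rho$ and $L\ge1$. Let $t\ge10\,C_0$, and suppose that $\theta:=1/(t\sqrt nL)\le\Theta$. Then the algorithm stops with $x^Ts\le\epsilon$ after at most $2tnL^2$ iterations. All iterates lie in $\mathcal F^0$ and satisfy $\omega^2\ge\omega_0^2/2$.*

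**Proof:** Since $C_0\ge\max\{3/2,\gamma\}$, we have $\theta\le\bar\Theta$ and $h=1/(tnL)\le1/15$. Consider an iterate in $\mathcal F^0$ with $\omega^2\ge\omega_0^2/2$. It lies in $\mathcal N(\rho)$, and
$$\delta\le C_0\theta^2\le\frac h{10L}.$$
By Lemma 4.1 the next iterate is in $\mathcal F^0$. By (3), each product is multiplied by a number between $1-h-\delta$ and $1-h+\delta$. So $x^Ts$ is multiplied by at most $1-0.9h$, and $\omega^2$ by at least
$$\frac{1-h-\delta}{1-h+\delta}\ \ge\ 1-\frac52\,\delta\ \ge\ 1-\frac h{4L}.$$
Let $N=\lfloor2L/h\rfloor=\lfloor2tnL^2\rfloor$. Bernoulli's inequality gives $(1-h/(4L))^k\ge1/2$ for $k\le N$. By induction, $\omega^2\ge\omega_0^2/2$ therefore persists through the first $N$ steps. Finally $0.9hN\ge0.9(2L-h)\ge L$, so $N$ steps suffice to reach $x^Ts\le\epsilon$. ∎

With the smallest admissible $t$, the bound equals $\max\{20\,C_0\,nL^2,\ 2\sqrt nL/\Theta\}$.

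## 5 Conditions on the step size

The convergence proof is now complete. It remains to check that it covers every step size allowed in [5].

### 5.1 The case $r>0$

Theorem 4.6 of [5] asserts that the algorithm stops in $\mathcal N(\rho)$ within $4\sqrt nL/(\beta\theta)$ iterations, where rounding up is understood. Among the bounds (28) and (29) that it imposes on $\theta$ are
$$\theta\le\min\left\{\Theta,\ \frac{2\sqrt n\,\omega^{2r}}{3(1+r)},\ \frac{1-\rho^{2r}}{2\bar\pi(1+\rho^{2r})},\ \frac{\rho^2(1-\rho^{2r})}{2\bar\eta^2(1+\rho^2)\sqrt n}\right\}. \tag{8}$$
Here $\bar\pi=\gamma\sqrt{n(1+2\kappa)}/\omega^{2r+1}$, and $\bar\eta^2$ is a quantity that by its definition exceeds $1+2\kappa$. By the next lemma, that theorem is contained in Theorem 4.3.

**Lemma 5.1** *Let $r>0$ and $(x,s)\in\mathcal N(\rho)$. Every $\theta>0$ that satisfies (8) satisfies (6).*

**Proof:** The third bound in (8) gives $\gamma\theta\le1/2$, so $\theta\le\bar\Theta$. The fourth gives $h\le\theta\le1/4$. Since $u_{\max}\le1/(\sqrt n\,\omega^{2r})$, the second gives $(r+1)h\le2/3$. Hence $(r+2)h<1$. The last two bounds also give
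$$\frac{\sqrt n\,C(\omega)\,\theta}{1-\rho^{2r}}\le\frac{\omega^{2r}}{2(1+\rho^{2r})}+\frac{3\rho^2}{8(1+\rho^2)\,\omega^2}.$$
The right-hand side is convex in $\ln\omega$. It is at most $\frac14+\frac38$ at $\omega=\rho$, and at most $\frac12+\frac3{16}$ at $\omega=1$. Both numbers are less than $1/\sqrt2$. ∎

Corollary 4.7 of [5] takes $\rho=1/\sqrt2$ and
$$\theta=\min\left\{\Theta,\ \frac{\alpha_1}{\gamma\sqrt{n(1+\kappa)}},\ \frac{\alpha_2}{\sqrt n\,(1+\kappa)}\right\}.$$
For $0<r\le1$ it uses $\alpha_1=(1-2^{-r})/12$ and $\alpha_2=(1-2^{-r})/18$. For $r>1$ and large $n$ it uses $\alpha_1=2^{-r-2}$ and $\alpha_2=1/36$. These step sizes are at most $\theta^*$, in the second case as soon as $36\sqrt n\ge r+2$. Substituting them in the bound $\lceil4\sqrt nL/(\beta\theta)\rceil$ gives the complexities stated there.

For $r>1$ those complexities contain a factor $2^r$, which becomes $4^r$ in the term with $\gamma$. With the step size $\theta^*$ these factors disappear, and $n$ need not be large.

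### 5.2 The case $r=0$

Theorem 4.10 of [5] assumes $\omega_0\ge\sqrt{2\rho}$, $L\ge1$, $n\ge2$ and $\theta=1/(t\sqrt nL)\le\Theta$, for a particular $t$ greater than
$$\tau=\frac{64}{\omega_0^2}\Big(1+\kappa+\frac{\gamma}{\omega_0}\sqrt{n(1+\kappa)}\Big)+\frac2{nL}.$$
It asserts that $2tnL^2$ iterations give $x^Ts\le\epsilon$ and $w_{\min}/w_{\max}\ge\omega_0^2/2\ge\rho$. We have $\sqrt{2\rho}\ge\sqrt2\,\rho$ and
$$10\,C_0\le\frac{20\gamma\sqrt{1+\kappa}}{\omega_0}+\frac{30(1+\kappa)}{\omega_0^2}<\tau,$$
so this is a special case of Theorem 4.5.

Unlike $\tau$, the constant $C_0$ has no factor $\sqrt n$. For fixed $\gamma>0$, $\kappa$, $\Theta$ and $\omega_0$, the count $2tnL^2$ thus drops from order $n^{3/2}L^2$ to order $nL^2$.

## References

[1] I.I. Dikin. Iterative solution of problems of linear and quadratic programming. *Doklady Akademii Nauk SSSR*, 174:747–748, 1967.

[2] T. Illés, M. Nagy, and T. Terlaky. Polynomial interior point algorithms for general linear complementarity problems. *Algorithmic Operations Research*, 5(1), 2010.

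[3] B. Jansen, C. Roos, and T. Terlaky. A polynomial primal-dual Dikin-type algorithm for linear programming. *Mathematics of Operations Research*, 21:341–353, 1996.

[4] B. Jansen, C. Roos, and T. Terlaky. A family of polynomial affine scaling algorithms for positive semi-definite linear complementarity problems. Technical Report 93-112, Delft University of Technology, 1993. Published in *SIAM Journal on Optimization*, 7:126–140, 1997.

[5] B. Jansen, C. Roos, T. Terlaky, and A. Yoshise. Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems. Technical Report 95-83, Delft University of Technology, 1995. Published in *Mathematical Programming*, 78:315–345, 1997.

[6] M. Kojima, T. Noma, and A. Yoshise. Global convergence in infeasible-interior-point algorithms. *Mathematical Programming*, 65:43–72, 1994.

[7] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

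[8] P. Ling. A new proof of convergence for the new primal-dual affine scaling interior-point algorithm of Jansen, Roos and Terlaky. Technical Report SYS-C93-09, University of East Anglia, 1993.

[9] H. Ma, L.A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[10] R.D.C. Monteiro, I. Adler, and M.G.C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research*, 15:191–214, 1990.

[11] J. Peng, C. Roos, T. Terlaky, and A. Yoshise. Self-regular proximities and new search directions for nonlinear $P_*(\kappa)$ complementarity problems. Technical report, 2001.

[12] F.A. Potra. Primal-dual affine scaling interior point methods for linear complementarity problems. Technical Report TR2006-31, University of Maryland, Baltimore County, 2006.
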